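\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sz}[1]{\|#1\|_{\star}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Generalized Graphon Process: A Weyl Law for All Graph Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized graphon generates a growing sparse graph whose adjacency eigenvalues (graph frequencies) of fixed index converge after division by the square root of the number of edges. This leaves out all but a bounded number of frequencies. We describe the moduli of all of them, at every finite time, assuming only that the graphon is integrable. We introduce a deterministic counting function: the least cost of reducing the graphon to a remainder of given size by removing a low-rank kernel, hubs and exceptional pairs. With universal constants, it bounds the expected number of frequencies above any level from below and, after smoothing, from above. It determines the expected rank up to a universal factor, and the expected sum of the $p$th powers of the moduli up to a factor depending only on $p>0$. It also locates the $k$th largest modulus, with any fixed confidence, up to a constant factor in $k$ and a logarithmic factor in value. For graphons with a product power-law tail, we find exact asymptotics for the rank and for the frequencies whose order lies strictly between $1$ and the fourth root of the number of edges.
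\end{abstract}

\begin{IEEEkeywords}
Generalized graphons, sparse graphs, graph frequencies, vertex sampling, eigenvalue counting function.
\end{IEEEkeywords}

\section{Introduction}

Graph signal processing analyzes data on a network in the eigenbasis of a shift operator, such as the adjacency matrix, whose eigenvalues are called graph frequencies \cite{GSP}. A filter is a function of these frequencies. Whether a filter designed on a sampled subgraph can be reused on a larger graph therefore depends on how the spectrum changes as the graph grows. For dense graphs this question is studied through graphons \cite{RCR}.

The sparse counterpart is the process $(G_t)$ generated by a graphon on a $\sigma$-finite space \cite{CF,VR,BCCH}. Jian, Ji and Tay \cite{JJT} proved that $\lambda_j(G_t)/\sqrt{2|E(G_t)|}$ converges for each fixed $j$ when the degree function lies in every $L^p$. They later derived operator norm convergence from convergence in stretched cut distance \cite{JJT2}. These results have additive error $o(\sqrt{|E(G_t)|})$. Since the squared frequencies sum to $2|E(G_t)|$, every frequency whose index tends to infinity is hidden in such an error. This leaves open how many frequencies follow the square-root law, how large the others are, and which features of the graphon produce them.

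General results on sampled matrices have a similar limitation. They give additive approximations of the spectrum \cite{KG,BDDMR,SW}, or upper bounds on the operator norm \cite{RV,Tropp}. Rank testing \cite{KS} relates the exact rank of a random submatrix to the structure of the whole matrix, but does not concern the size of eigenvalues. Two-sided estimates of Schatten norms are known for matrices with independent entries \cite{LHY} and for sums of matrices with random signs \cite{LPP,PR}. Eigenvalues of heavy-tailed networks have been studied in specific models \cite{CLV,CHG}. Here we treat an arbitrary integrable graphon, which may be $\{0,1\}$-valued, nowhere continuous, and of unbounded degree. Our contributions are as follows.
\begin{enumerate}
\item We define a deterministic function $\cN_t$ of the graphon and prove that it controls the number of frequencies of modulus above every level, from both sides (Theorem~\ref{thm:main}). The constants depend neither on the graphon nor on $t$. The lower bounds have no logarithmic loss. The upper bound for a single frequency loses one logarithm, which is necessary up to a $\log\log$ factor.
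\item For graphons bounded away from $1$ and levels above a constant, we reduce $\cN_t$ to the eigenvalues and maximum degree of the graphon with its hubs deleted (Theorem~\ref{thm:explicit}).
\item For graphons with a product power-law tail, including the generalized gamma model of Caron and Fox, we obtain an eigenvalue power law and the rank with exact constants (Theorem~\ref{thm:power}). In these graphs, all but a vanishing fraction of the frequencies equal zero.
\end{enumerate}

The main work is the lower bound in Theorem~\ref{thm:main}, which is an inverse theorem. It says that if the sample has few large frequencies, then the graphon itself has a low-rank description outside small exceptional sets. Its proof borrows the leave-one-out estimate of leverage scores from \cite{CLMMPS,MM}. Its self-improving step is modeled on Wolff's interpolation argument, in the form used for subspaces \cite{Wolff,Kis}, and its row and column norms are those of \cite{LPP,PR}.

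Section~\ref{sec:model} defines the process and the counting function. Section~\ref{sec:weyl} proves the general law, Section~\ref{sec:power} treats power-law graphons, and Section~\ref{sec:conc} concludes.

\emph{Notations.} For a matrix or compact operator $A$, we write $s_1(A)\ge s_2(A)\ge\cdots$ for its singular values, padded with zeros, and $N(A,\lambda)=\#\{j:s_j(A)>\lambda\}$. The operator norm is $\|A\|$ and the Schatten norms are $\|A\|_q$. For functions, $\|\cdot\|_q$ is the $L^q$ norm. A graph is identified with its adjacency matrix, and $\lambda_j$, $\lambda_{-j}$ are its $j$th largest and $j$th smallest eigenvalues. The letter $C$ denotes universal constants, which may change from line to line.

\section{Generalized Graphon Process and Its Counting Function}\label{sec:model}

In this section, we recall the random graph model and define the function that will describe its spectrum.

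\subsection{Generalized Graphon Process}

Let $(S,\mu)$ be a $\sigma$-finite Borel space, and let $W:S\times S\to[0,1]$ be symmetric and integrable. Vertices arrive according to a Poisson process on $\R_+\times S$ with intensity $dt\,d\mu$. Two distinct vertices with features $x,y$ are joined with probability $W(x,y)$, independently. The graph $G_t$ consists of the vertices that have arrived by time $t$, with isolated vertices discarded. Put
\[
m_t=t^2\|W\|_1=2\,\E|E(G_t)|,\qquad D_W(x)=\int W(x,y)\,d\mu(y).
\]

A \emph{kernel} is a real measurable function on $\Omega=S\times S\times[0,1]$. Symmetry refers to the first two coordinates. The third records the randomness of an edge, so that the adjacency matrix is obtained by evaluating
\[
K(x,y,\omega)=\mathbf 1\{\omega<W(x,y)\}
\]
with an independent uniform $\omega$ for each pair. We write $\mu_t=t\mu$, $\tilde\mu_t=\mu_t\otimes\mu_t\otimes d\omega$ and $\bar F(x,y)=\int F(x,y,\omega)\,d\omega$.

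\subsection{Decompositions and the Counting Function}

\begin{Definition}
The size $\sz{F}$ of a kernel at time $t$ is the largest of the following quantities:
\begin{enumerate}
\item the norm of the integral operator $\bar F$ on $L^2(\mu_t)$;
\item the essential supremum over $x$ of the $L^2(\mu_t\otimes d\omega)$ norms of the row $F(x,\cdot,\cdot)$ and the column $F(\cdot,x,\cdot)$;
\item $\|F\|_\infty$.
\end{enumerate}
\end{Definition}

For a fixed kernel, these grow like $t$, $\sqrt t$ and $1$. They are the growth rates of the largest frequency of a dense community, a star and an isolated edge.

\begin{Definition}
A decomposition consists of a symmetric function $L(x,y)=\sum_{i=1}^r f_i(x)g_i(y)$ with measurable $f_i,g_i$, a set $B\subset S$ of hubs, a symmetric exceptional set $\Xi\subset\Omega$, and a symmetric kernel $R$, such that
\[
K=L+R\quad\text{whenever } x,y\notin B\text{ and }(x,y,\omega)\notin\Xi .
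\]
Its cost is $r+\mu_t(B)+\tilde\mu_t(\Xi)$. Its level is the larger of $\sz{R}$ and the essential supremum of $|L(x,x)|$ over $x\notin B$. For $\lambda,k>0$, define
\[
\cN_t(\lambda)=\inf\{\text{cost}:\text{level}\le\lambda\},\qquad
a_t(k)=\inf\{\lambda>0:\cN_t(\lambda)\le k\}.
\]
\end{Definition}

The diagonal of $L$ enters because $G_t$ has no loops. Taking $\Xi=\{K=1\}$ and $L=R=0$ shows that $\cN_t\le m_t$. Taking as hubs the points with $tD_W>\lambda^2$ shows that $\cN_t(\lambda)\to0$ as $\lambda\to\infty$, so $a_t$ is finite. The next example shows what an upper bound in terms of these functions must lose.

\begin{Example}\label{ex:log}
Let $W$ be the indicator of $\bigcup_{i=1}^M[i-1,i)^2$ and let $t=1$. Then $m_1=M$ and $\sz K=1$, so $\cN_1(1)=0$ and $a_1\le1$. The graph $G_1$ is a union of cliques with independent Poisson$(1)$ sizes. For fixed $k$, therefore, $s_k(G_1)\sim\log M/\log\log M$ in probability as $M\to\infty$.
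\end{Example}

\section{Weyl Law for Graph Frequencies}\label{sec:weyl}

In this section, we show that $\cN_t$ counts the frequencies of $G_t$ and that $a_t$ gives their moduli.

\begin{Theorem}\label{thm:main}
There is a universal integer $C$ such that the following hold for every integrable $W$ and every $t>0$.
\begin{enumerate}
\item[(a)] For every $\lambda>0$,
\[
\frac1C\,\cN_t(C\lambda)\le\E N(G_t,\lambda)\le C\sum_{i\ge0}e^{-2^i}\cN_t\Big(\frac{\lambda}{C4^i}\Big).
\]
\item[(b)] For all integers $k,u\ge1$, each of the inequalities
\[
s_k(G_t)\ge\frac1C\,a_t\big(C(k+u)\big),\qquad
s_{C(k+u)}(G_t)\le C\big(u+\log(2+m_t)\big)\,a_t(k)
\]
holds with probability at least $1-e^{-u}$.
\item[(c)] We have $C^{-1}\cN_t(0+)\le\E\rank G_t\le C\cN_t(0+)$. For every $p>0$ there is $C_p$, depending only on $p$, such that
\[
\frac1{C_p}\int_0^\infty a_t(k)^p\,dk\le\E\sum_j s_j(G_t)^p\le C_p\int_0^\infty a_t(k)^p\,dk .
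\]
\end{enumerate}
\end{Theorem}

The theorem covers vertex sampling from an arbitrary finite graph $G$. If $W$ is the step function of $G$ with steps of length $1$, then $G_t$ contains a Poisson$(t)$ number of copies of each vertex. Deleting repeated copies gives a random induced subgraph of $G$, and changes each $s_k$ by at most a factor equal to the largest multiplicity.

The proof occupies the next four subsections.

\subsection{Reduction to a Finite Sample}\label{sec:red}

Replacing $\mu$ by $t\mu$, we take $t=1$ and drop the subscript. We prove four statements, for all $\lambda>0$ and integers $k,u\ge1$.
\begin{itemize}
\item[(U1)] $\E N(G,C\lambda)\le C\sum_{i\ge0}e^{-2^i}\cN(4^{-i}\lambda)$.
\item[(U2)] If $\cN(\lambda)\le k$, then $\PP\{N(G,C(u+\log(2+m))\lambda)\ge C(k+u)\}\le e^{-u}$.
\item[(L1)] $\cN(32\lambda)\le C\,\E N(G,\lambda)$.
\item[(L2)] If $\PP\{N(G,\lambda)\le k\}>e^{-u}$, then $\cN(32\lambda)\le C(k+u)$.
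\end{itemize}
Part (a) is (L1) and (U1). Part (b) follows by letting $32\lambda\uparrow a(C(k+u))$ in (L2) and $\lambda\downarrow a(k)$ in (U2). For (c), let $\lambda\downarrow0$ in (a), or integrate (a) against $p\lambda^{p-1}d\lambda$ and use $\sum_i e^{-2^i}4^{ip}<\infty$.

Choose sets $S_l\uparrow S$ of finite measure, and let $\cN^{(l)}$ be the counting function of $W$ restricted to $S_l$. Restricting decompositions, or extending them by zero and enlarging $\Xi$, gives
\[
\cN^{(l)}\le\cN\le\cN^{(l)}+\|W\mathbf 1_{S^2\setminus S_l^2}\|_1 .
\]
The corresponding induced subgraphs of $G$ eventually equal $G$, which has at most $2|E(G)|$ vertices. Next add to $S_l$ an interval on which $W=0$, so that the total mass is an integer $n$. This does not change $\cN^{(l)}$. Among $n$ independent points drawn from the normalized measure, the number falling in $S_l$ has bounded second moment and converges in total variation to Poisson$(\mu(S_l))$ as $n\to\infty$. The four statements pass to both limits. It thus suffices to prove them when $\mu(S)=n$ is a multiple of $4$ and $G$ is generated by $n$ independent features of law $\mu/n$. The lemmas below need only that $n$ is even.

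Let $x_i,y_j$ have law $\mu/n$ and let $\omega_{ij}$ be uniform, for $i,j\le n$, all independent. The \emph{rectangular sample} of a kernel $F$ is the matrix
\[
[F]=\big(F(x_i,y_j,\omega_{ij})\big)_{i,j\le n}.
\]
For symmetric $F$, the \emph{symmetric sample} $\{F\}$ is the symmetric matrix with zero diagonal and entries $F(x_i,x_j,\omega_{ij})$ for $i<j$. Thus $G=\{K\}$, up to isolated vertices.

For any kernel $Y$, let $\rho(Y)$ be the infimum of $r+\mu(B)+\tilde\mu(\Xi)$ over all representations
\begin{equation}\label{eq:rep}
Y(x,y,\omega)=\sum_{i=1}^r f_i(x)g_i(y)\quad\text{for }x,y\notin B,\ (x,y,\omega)\notin\Xi,
\end{equation}
with no symmetry required. The function $\rho$ is subadditive and unchanged by multiplying $Y$ by a nonzero scalar. Also $\rho\le n$ and $\rho(K)\le m$. With inner products of kernels taken in $L^2(\tilde\mu)$,
\begin{equation}\label{eq:iso}
\E\Tr([U][F]^T)=\langle U,F\rangle,\qquad \E\rank[Y]\le2\rho(Y).
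\end{equation}

Recall that $N(A,\lambda)$ is the least rank of a matrix $H$ with $\|A-H\|\le\lambda$. Hence it does not increase on passing to a submatrix, and
\begin{equation}\label{eq:weyl}
N\Big(\sum_iA_i,\sum_i\theta_i\Big)\le\sum_iN(A_i,\theta_i),\qquad
N(H+Z,\lambda)\le\rank H+\frac{\|Z\|_2^2}{\lambda^2}.
\end{equation}
By Cauchy--Schwarz, a random square matrix $A$ satisfies
\begin{equation}\label{eq:cs}
\E\Tr A\le(\E\rank A)^{1/2}(\E\|A\|_2^2)^{1/2}.
\end{equation}

\subsection{Upper Bounds}

\begin{Lemma}\label{lem:struct}
Given a decomposition of cost at most $k$, write
\begin{equation}\label{eq:struct}
\{K\}=H_0+\{R\}-D,\qquad D=\diag\big(L(x_i,x_i)\mathbf 1\{x_i\notin B\}\big).
\end{equation}
Then $\E\rank H_0\le2k$, and $\PP\{\rank H_0\ge C(k+u)\}\le e^{-u}/2$ for $u\ge1$.
\end{Lemma}

\begin{proof}
The matrix $H_0$ agrees with $(L(x_i,x_j))$ outside the rows and columns of hubs and the entries in $\Xi$. This gives the expectation. Let $\beta$ be the number of sampled hubs and $\nu$ the size of a largest matching of exceptional pairs. The endpoints of that matching cover all exceptional pairs, so $\rank H_0\le r+2\beta+4\nu$. By a union bound, both $\PP\{\beta\ge j\}$ and $\PP\{\nu\ge j\}$ are at most $k^j/j!$. This is at most $e^{-j}$ when $j\ge e^2k$.
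\end{proof}

\begin{Lemma}\label{lem:four}
For all kernels $U,R$, we have $\E\|[U][R]^T\|_2^2\le4\|U\|_2^2\sz R^2$.
\end{Lemma}

\begin{proof}
Given $(x_i)$, each entry of $[U][R]^T$ is a sum over $j$ of independent terms. Its second moment is at most its squared mean plus the sum of the second moments of the terms. The off-diagonal entries therefore contribute at most
\[
\|\bar U\bar R^*\|_2^2+\int\|U(\cdot,y,\cdot)\|_2^2\,\|R(\cdot,y,\cdot)\|_2^2\,d\mu(y).
\]
The diagonal entries contribute at most
\[
\int\|U(x,\cdot,\cdot)\|_2^2\,\|R(x,\cdot,\cdot)\|_2^2\,d\mu(x)+\int U^2R^2\,d\tilde\mu .
\]
Each of the four terms is at most $\|U\|_2^2\sz R^2$.
\end{proof}

\begin{Lemma}\label{lem:tail}
If $F$ is symmetric, $\sz F\le\lambda$ and $q\ge1$, then $\E N(\{F\},Cq\lambda)\le8e^{-q}\rho(F)$.
\end{Lemma}

\begin{proof}
We may assume that $\lambda=1$ and that $q$ is a multiple of $4$. Applying \eqref{eq:cs} to $[F][F]^T$, and using \eqref{eq:iso} and Lemma~\ref{lem:four}, gives
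\begin{equation}\label{eq:hs}
\|F\|_2^2\le8\rho(F).
\end{equation}
Write $\|X\|_{(q)}=(\E\|X\|_q^q)^{1/q}$. The matrix Rosenthal inequality \cite[Corollary 7.4]{MJCFT} states that a matrix $X$ with independent rows $X_i$ satisfies
\begin{equation}\label{eq:ros}
\|X\|_{(q)}\le\|\E X^*X\|_{q/2}^{1/2}+\sqrt q\,\Big(\sum_i\E|X_i|^q\Big)^{1/q}.
\end{equation}
By finite-dimensional approximation, the rows may lie in a separable Hilbert space.

Put $w=\|F\|_2^{2/q}$, and let $\bar X$ have rows $\bar F(x_i,\cdot)\in L^2(\mu)$. These rows have norm at most $1$, and $\E\bar X^*\bar X=\bar F^*\bar F$ with $\|\bar F\|\le1$. So \eqref{eq:ros} gives $\|\bar X\|_{(q)}\le(1+\sqrt q)w$.

Given $(x_i)$, the columns of $[F]$ are independent, and
\[
\E\big([F][F]^T\mid(x_i)\big)\preceq\bar X\bar X^*+\diag(h(x_i)),\qquad h(x)=\|F(x,\cdot,\cdot)\|_2^2\le1.
\]
Here $\E\sum_ih(x_i)^{q/2}\le w^q$. Given $y_j$, the squared norm of column $j$ is a sum of independent $[0,1]$-valued variables with total mean $v(y_j)\le1$. Expanding over set partitions bounds its moment of order $q/2$ by $(q/2)^{q/2}v(y_j)$, and $\E\sum_jv(y_j)=w^q$. Apply \eqref{eq:ros} conditionally to the columns and then use Minkowski's inequality. We obtain
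\[
\|[F]\|_{(q)}\le(2+\sqrt q+q/\sqrt2)\,w\le2qw .
\]

Split the indices into two classes by fair coins. Then $\{F\}$ is twice the average of its part joining the two classes. Each of the two blocks of that part is distributed as a submatrix of $[F]$. Hence $\|\{F\}\|_{(q)}\le8qw$. Markov's inequality and \eqref{eq:hs} give $\E N(\{F\},8eq)\le8e^{-q}\rho(F)$.
\end{proof}

\begin{proof}[Proof of (U1) and (U2)]
For each $i\ge0$, choose a decomposition of level at most $4^{-i}\lambda$, cost $k_i\le\cN(4^{-i}\lambda)+\varepsilon$ and remainder $R_i$. The kernel $F_i=R_i-R_{i+1}$ has size at most $2\cdot4^{-i}\lambda$. Since $F_i=(K-R_{i+1})-(K-R_i)$, we have $\rho(F_i)\le k_i+k_{i+1}$. Formula \eqref{eq:struct} for $i=0$ becomes
\[
\{K\}=H_0-D+\sum_{i\ge0}\{F_i\},\qquad\|D\|\le\lambda .
\]
Apply Lemma~\ref{lem:tail} to $F_i$ with $q=2^{i+1}$. The resulting thresholds sum to at most $C\lambda$, so \eqref{eq:weyl} gives
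\[
\E N(\{K\},C\lambda)\le2k_0+8\sum_{i\ge0}e^{-2^{i+1}}(k_i+k_{i+1}).
\]
Letting $\varepsilon\downarrow0$ proves (U1).

For (U2), choose a decomposition of level at most $\lambda$ and cost at most $\min(k,m)+1$. Then $\rho(R)\le\rho(K)+\rho(K-R)\le2m+1$. By Lemma~\ref{lem:tail}, $\|\{R\}\|\le C(u+\log(2+m))\lambda$ with probability at least $1-e^{-u}/2$. Combine this with Lemma~\ref{lem:struct}.
\end{proof}

\subsection{An Inverse Theorem for Rectangular Samples}

We now pass from a sample with few large singular values to a deterministic decomposition. The difficulty is that these singular values may be arbitrarily large, and their directions depend on the sample.

\begin{Proposition}\label{prop:inv}
Let $K$ be any bounded kernel and let $k>0$. If $\E N([K],1)\le k$, then there is a kernel $Y$ with $\rho(Y)\le Ck$ and $\sz{K-Y}\le2$.
\end{Proposition}

We need three lemmas. The first extends a sample to the whole space by ridge regression, and controls the remainder only in $L^2$. Put
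\[
d_\eta(A)=\sum_j\frac{s_j(A)^2}{\eta^2+s_j(A)^2}.
\]

\begin{Lemma}\label{lem:ridge}
For every kernel $Y$ and $\eta>0$, we can write $Y=Y'+F$ with
\[
\rho(Y')+\eta^{-2}\|F\|_2^2\le C\,\E d_\eta([Y]).
\]
\end{Lemma}

\begin{proof}
By scaling, take $\eta=1$. Put $A=[Y]$ and $d=\E d_1(A)$. Let $M_j$ be the submatrix in the first $n-1$ rows and first $j$ columns. Let the vector $a_j$ contain the first $j$ entries of row $n$, and let $b_j$ contain the first $n-1$ entries of column $j+1$. Define
\begin{gather*}
\alpha_j=a_j^T(I+M_j^TM_j)^{-1}a_j,\qquad\beta_j=b_j^T(I+M_jM_j^T)^{-1}b_j,\\
\tau_j=A_{n,j+1}-a_j^T(I+M_j^TM_j)^{-1}M_j^Tb_j .
\end{gather*}
By the Sherman--Morrison formula,
\[
\ell_j:=\frac{\alpha_j}{1+\alpha_j}=a_j^T(I+M_j^TM_j+a_ja_j^T)^{-1}a_j .
\]
The analogous quantities for all $n$ rows sum to the value of $d_1$ on the first $j$ columns of $A$, which is at most $d_1(A)$. Exchangeability of rows, and likewise of columns, gives
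\[
\E\ell_j\le\frac dn,\qquad\E\frac{\beta_j}{1+\beta_j}\le\frac d{j+1}.
\]
The Schur complement of $I+M_j^TM_j$ in $I+M_{j+1}^TM_{j+1}$ is $1+\beta_j$. Block inversion therefore gives
\[
\alpha_{j+1}=\alpha_j+\frac{\tau_j^2}{1+\beta_j}.
\]
Thus $\ell_j$ is nondecreasing, and $\ell_{j+1}-\ell_j\ge\min(1,\tau_j^2)/10$ whenever $\alpha_j,\beta_j\le1$. Since $\E\ell_n\le d/n$, some $j\in[n/2,n-1]$ has $\E(\ell_{j+1}-\ell_j)\le2d/n^2$. Fix it and drop the subscript.

Condition on all variables except $(x,y,\omega)=(x_n,y_{j+1},\omega_{n,j+1})$. Then $M$ is fixed, $a$ and $\alpha$ are functions of $x$, $b$ and $\beta$ are functions of $y$, and $\tau$ is a kernel. The quantity
\[
\Theta=d_1(M)+\int\frac{\alpha}{1+\alpha}\,d\mu+\int\frac{\beta}{1+\beta}\,d\mu+\int_{\alpha(x),\beta(y)\le1}\min(1,\tau^2)\,d\tilde\mu
\]
has mean at most $d+d+2d+20d$. Fix an outcome with $\Theta\le24d$.

Let $B=\{\alpha>1\}\cup\{\beta>1\}$ and $\Xi=\{x,y\notin B,\ |\tau|>1\}$. Then $\mu(B)\le2\Theta$ and $\tilde\mu(\Xi)\le\Theta$, and the integral of $\tau^2$ over the remaining region is at most $\Theta$. If $M=\sum_is_iu_iv_i^T$ is a singular value decomposition, then
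\[
Y-\tau=\sum_i\frac{s_i}{1+s_i^2}\,\big(v_i^Ta(x)\big)\big(u_i^Tb(y)\big).
\]
At most $2\Theta$ terms have $s_i>1$. On $B^c\times B^c$, the other terms form an operator of trace norm at most $\frac12\int_{B^c}(\alpha+\beta)\,d\mu\le\Theta$. Splitting its singular values at $1$ writes it as a kernel of rank at most $\Theta$ plus a kernel $F_0$ with $\|F_0\|_2^2\le\Theta$. Take $F=\tau+F_0$ on the remaining region and $F=0$ elsewhere. Then $\|F\|_2^2\le4\Theta$ and $\rho(Y-F)\le6\Theta$.
\end{proof}

The norm of $[R]$ can be much larger than $\sz R$. The second lemma shows that, on average, this does not happen on the span of finitely many sampled functions.

\begin{Lemma}\label{lem:comp}
Let $f:S\to\R^r$ be measurable, let $\Phi$ have rows $f(x_i)^T$, and let $P$ be the orthogonal projection onto the column space of $\Phi$. Then $\E\|P[R]\|_2^2\le Cr\sz R^2$ for every kernel $R$.
\end{Lemma}

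\begin{proof}
Assume $\sz R=1$. Put $\Sigma=\varepsilon I+\Phi^T\Phi$, so that $\Phi\Sigma^{-1}\Phi^T\uparrow P$ as $\varepsilon\downarrow0$. Write $[R]_i$ for row $i$. By symmetry between the two halves of the rows, it suffices to bound the mean squared Frobenius norm of
\[
\Sigma^{-1/2}\sum_{i>n/2}f(x_i)[R]_i
\]
by $Cr$, uniformly in $\varepsilon$. Let $\Sigma_1=\varepsilon I+\sum_{i\le n/2}f(x_i)f(x_i)^T$ and $\psi=\Sigma_1^{-1/2}f$. Sherman--Morrison and exchangeability give
\[
\E\frac{|\psi(x_n)|^2}{1+|\psi(x_n)|^2}\le\frac r{n/2+1},\qquad\text{hence}\qquad\E\int\min(1,|\psi|^2)\,d\mu\le4r .
\]
Condition on $x_1,\dots,x_{n/2}$. Since $\Sigma^{-1/2}\Phi^T$ is a contraction, the part of the sum with $|\psi(x_i)|>1$ has mean squared norm at most $\mu\{|\psi|>1\}$. For the other part, put $\psi_0=\psi\mathbf 1\{|\psi|\le1\}$. Since $\Sigma\succeq\Sigma_1$, its mean squared norm is at most
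\begin{align*}
\E\Big\|\sum_{i>n/2}\psi_0(x_i)[R]_i\Big\|_2^2
&\le\int\Big|\int\psi_0(x)\bar R(x,y)\,d\mu(x)\Big|^2d\mu(y)+\int|\psi_0(x)|^2R^2\,d\tilde\mu\\
&\le2\int|\psi_0|^2\,d\mu .
\end{align*}
Here we used independence of the rows given $(y_j)$. Adding the two parts and averaging proves the lemma.
\end{proof}

The third lemma is the analogue, for the size $\sz\cdot$, of clipping the singular values of a matrix.

\begin{Lemma}\label{lem:clip}
For every $T\in L^2(\tilde\mu)$ there is a kernel $U$ with
\[
\sz U\le1,\qquad\|U\|_2^2\le\langle T,U\rangle,\qquad\rho(T-U)\le16\|U\|_2^2 .
\]
\end{Lemma}

\begin{proof}
The set $\mathcal C=\{V:\sz V\le1\}$ is closed and convex in $L^2(\tilde\mu)$. Let $U$ be its nearest point to $T$. Then
\begin{equation}\label{eq:vi}
\langle T-U,V-U\rangle\le0\qquad(V\in\mathcal C).
\end{equation}
Taking $V=0$ gives the second claim.

Let $B$ be the set of points at which the row or column norm of $U$ exceeds $1/2$, and let $\Xi=\{|U|>1/2\}$. Let $f_a,g_a$, $a\le r$, be the left and right singular functions of $\bar U$ with singular value above $1/2$. Markov's inequality gives $r+\mu(B)+\tilde\mu(\Xi)\le16\|U\|_2^2$. Put $\Omega_0=\{x,y\notin B\}\setminus\Xi$.

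Suppose that $J$ is bounded, supported on $\Omega_0$, and orthogonal to every $f_a\otimes g_b$. For small $|\varepsilon|$, the row, column and supremum norms of $U+\varepsilon J$ are at most $1$. Decompose $\bar U+\varepsilon\bar J$ along the spans of $(f_a)$ and $(g_b)$ and their complements. The diagonal blocks have norms at most $1$ and $1/2+O(\varepsilon)$, and the other two have norm $O(\varepsilon)$. So the operator norm is at most $1+c\varepsilon^2$ for some $c\ge0$. Using $V=(U+\varepsilon J)/(1+c\varepsilon^2)$ in \eqref{eq:vi}, with both signs of $\varepsilon$, gives $\langle T-U,J\rangle=0$.

On bounded kernels supported on $\Omega_0$, the functional $\langle T-U,\cdot\rangle$ is therefore a linear combination of the finitely many functionals $\langle f_a\otimes g_b,\cdot\rangle$. Thus $T-U=\sum_{a,b}c_{ab}f_a\otimes g_b$ almost everywhere on $\Omega_0$. This sum has rank at most $r$, and the null set can be added to $\Xi$.
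\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
Write $[K]=H+Z$ with $\|Z\|\le1$ and $\E\rank H\le k$. Let
\[
k_*=\inf\{\rho(Y):\sz{K-Y}\le2\}\le n .
\]
We may assume $k_*>0$. We will prove that
\begin{equation}\label{eq:self}
k_*\le C\big(k+\sqrt{kk_*}\big),
\end{equation}
which implies $k_*\le Ck$. Choose $K=Y+R$ with $\sz R\le2$, and a representation \eqref{eq:rep} of $Y$ of cost at most $2k_*$ in which the $f_i$ vanish on $B$.

\emph{Step 1: the sample of $Y$ is close to a matrix of rank $O(k)$.} Let $P$ project onto the span of the vectors $(f_a(x_i))_i$ and the coordinates with $x_i\in B$. Let $Q$ project onto the coordinates $j$ such that $y_j\in B$ or column $j$ contains an entry in $\Xi$. Then $(I-P)[Y](I-Q)=0$. As $[Y]=H+Z-[R]$, we get $[Y]=H_1+Z_1$, where
\[
H_1=PH+(I-P)HQ,\qquad Z_1=P(Z-[R])+(I-P)(Z-[R])Q .
\]
Both $P$ and $Q$ have expected rank at most $2k_*$, which bounds $\E\|PZ\|_2^2$ and $\E\|ZQ\|_2^2$. Lemma~\ref{lem:comp} gives $\E\|P[R]\|_2^2\le Cr+4\mu(B)$. Given $(x_i,y_j,\omega_{ij})\in\Xi$, column $j$ of $[R]$ has mean squared norm at most $8$. So $\E\|[R]Q\|_2^2\le4\mu(B)+8\tilde\mu(\Xi)$. Altogether,
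\[
\E\rank H_1\le2k,\qquad\E\|Z_1\|_2^2\le Ck_* .
\]

\emph{Step 2: remove the very large part of $Y$.} By interlacing, $d_\eta([Y])\le\rank H_1+\eta^{-2}\|Z_1\|_2^2$. Lemma~\ref{lem:ridge} with $\eta^2=k_*/k$ gives $Y=Y'+F$ with $\rho(Y')\le Ck$ and $\|F\|_2^2\le Ck_*$. The matrix
\[
H'=H-[Y']=[R]+[F]-Z
\]
then has expected rank at most $Ck$.

\emph{Step 3: replace $Z$ by a kernel.} By \eqref{eq:iso} and the Riesz representation theorem, there is $Z_0\in L^2(\tilde\mu)$ with $\langle Z_0,U\rangle=\E\Tr([U]Z^T)$ for all $U\in L^2(\tilde\mu)$. Since $\|Z\|\le1$, we have $|\langle Z_0,U\rangle|\le\E\|[U]\|_1$. If $U=f\otimes g$, the right side is at most $\|f\|_2\|g\|_2$. For general $U$, splitting $[U]$ into rows, columns or entries bounds it by each of
\[
\int\|U(x,\cdot,\cdot)\|_2\,d\mu(x),\qquad\int\|U(\cdot,y,\cdot)\|_2\,d\mu(y),\qquad\int|U|\,d\tilde\mu .
\]
By duality, $\sz{Z_0}\le1$.

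\emph{Step 4: clip what is left.} Apply Lemma~\ref{lem:clip} to $T=R+F-Z_0$, and let $U$ be the resulting kernel. Lemma~\ref{lem:four}, used for the pairs $(U,R)$ and $(F,U)$, gives
\[
\big(\E\|[U]H'^T\|_2^2\big)^{1/2}\le5\|U\|_2+2\|F\|_2 .
\]
Hence, by \eqref{eq:cs},
\[
\|U\|_2^2\le\langle T,U\rangle=\E\Tr([U]H'^T)\le C\sqrt k\,\big(\|U\|_2+\sqrt{k_*}\big).
\]
So $\|U\|_2^2\le C(k+\sqrt{kk_*})$. Finally,
\[
K=(Y'+T-U)+(U+Z_0).
\]
The second bracket has size at most $2$, and the first has $\rho\le Ck+16\|U\|_2^2$. This proves \eqref{eq:self}.
\end{proof}

\subsection{Lower Bounds}

It remains to pass from probabilities to expectations and to control the diagonal of $L$.

\begin{Lemma}\label{lem:tal}
If $\PP\{N([K],1)\le k\}\ge\delta>0$, then $\E N([K],2)\le4k+9\log(2/\delta)$.
\end{Lemma}

\begin{proof}
For a set $\mathcal A$ in a product probability space, let
\[
h(z)=\min_{z',z''\in\mathcal A}\#\{i:z_i\notin\{z_i',z_i''\}\}.
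\]
Talagrand's inequality \cite[Theorem 3.1.1]{Tal} states that $\E2^h\le\PP(\mathcal A)^{-2}$, with an outer expectation if necessary. Thus $\E h\le3\log(1/\PP(\mathcal A))$.

Let $\mathcal Y$ be the set of $y=(y_j)$ with $\PP\{N([K],1)\le k\mid y\}\ge\delta/2$. It has probability at least $\delta/2$. Given $y$, the rows are independent. If all but $h$ rows of a matrix come from two matrices with $N(\cdot,1)\le k$, then it has $N(\cdot,\sqrt2)\le2k+h$. Therefore, for $y\in\mathcal Y$,
\[
\E\big(N([K],\sqrt2)\mid y\big)\le k_1:=2k+3\log(2/\delta).
\]
Now suppose all but $h$ coordinates of $y$ come from two elements of $\mathcal Y$. Each of the two corresponding blocks of columns has conditional mean of $N(\cdot,\sqrt2)$ at most $k_1$. So $\E(N([K],2)\mid y)\le2k_1+h$. A second application of Talagrand's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of (L1) and (L2)]
Replace $K$ by $K/\lambda$, so that $\lambda=1$. For (L1), let $k'$ be any number larger than $\E N(\{K\},1)$. For (L2), let $k'=k+u$.

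The block of $\{K\}$ between the two halves of the indices is the rectangular sample for the measure $\mu/2$. In both cases it has $\E N(\cdot,2)\le Ck'$, using Lemma~\ref{lem:tal} for (L2). Apply Proposition~\ref{prop:inv} to $K/2$ and this measure. Doubling the measure multiplies sizes by at most $2$ and costs by at most $4$. Averaging $L$ and $R$ with their transposes, and adding to $\Xi$ its transpose, at most doubles the cost. We obtain a decomposition of cost at most $Ck'$ with $\sz R\le8$.

Let $B'=\{x\notin B:|L(x,x)|>32\}$ and $b=\mu(B')$. It suffices to prove $b\le Ck'$, since we can then add $B'$ to the hubs.

Build a set $I$ by examining $i=1,\dots,n$ in order. Accept $i$ if $x_i\in B'$ and the sum of $\{R\}_{ij}^2$ over previously accepted $j$ is at most $64$. If $h$ indices have been accepted, that sum has conditional mean at most $64h/n$. So the next index is accepted with conditional probability at least $(b-h)/n$. Summing over the steps gives $\E|I|\ge b-\E|I|$. Also, the acceptance probability is at least $b/(2n)$ while $h\le b/2$. With Chernoff's bound, we obtain
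\begin{equation}\label{eq:greedy}
\E|I|\ge b/2,\qquad\PP\{|I|<b/4\}\le e^{-b/16}.
\end{equation}

Write $\{K\}=H+Z$ with $\rank H=N(\{K\},1)$ and $\|Z\|\le1$. By \eqref{eq:struct}, $D=(H_0-H)+(\{R\}-Z)$. On $I\times I$, all singular values of $D$ exceed $32$, while $\{R\}-Z$ has Frobenius norm at most $(\sqrt{128}+1)\sqrt{|I|}$. Hence \eqref{eq:weyl} gives
\begin{equation}\label{eq:diag}
|I|\le2\big(\rank H_0+N(\{K\},1)\big).
\end{equation}
For (L1), take expectations and use \eqref{eq:greedy} and Lemma~\ref{lem:struct}. For (L2), we may assume $b\ge16(u+1)$. Each of the events $\{|I|\ge b/4\}$ and $\{\rank H_0\le Ck'\}$ then fails with probability at most $e^{-u}/2$. So they occur together with $\{N(\{K\},1)\le k\}$ with positive probability, and \eqref{eq:diag} gives $b\le Ck'$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Graphons Bounded Away from One}

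When edges are never nearly certain, $a_t$ can be read from eigenvalues and degrees. Put $W_B=W\mathbf 1_{B^c\times B^c}$, regarded as an operator on $L^2(\mu)$. For integers $k\ge1$, define
\[
b_t(k)=\inf_{\mu(B)\le k/t}\Big\{t\,s_{k+1}(W_B)+\sqrt{t\,\|D_{W_B}\|_\infty}\Big\}.
\]

\begin{Theorem}\label{thm:explicit}
Every integrable $W$ satisfies $a_t(2k)\le2(b_t(k)+1)$. If also $W\le1-\delta$ with $\delta>0$, then $b_t(8k)\le16\,\delta^{-1/2}(a_t(k)+1)$.
\end{Theorem}

\begin{proof}
Again take $t=1$. If $(\theta_i,\varphi_i)$ are orthonormal eigenpairs of $W_B$, Bessel's inequality gives the incoherence bound used in \cite{BDDMR}:
\begin{equation}\label{eq:bessel}
\sum_i\theta_i^2\varphi_i(x)^2\le D_{W_B}(x).
\end{equation}
Given $B$ with $\mu(B)\le k$, put $\lambda=1+s_{k+1}(W_B)+\|D_{W_B}\|_\infty^{1/2}$ and $L=\sum_{|\theta_i|>\lambda}\theta_i\varphi_i\otimes\varphi_i$. By \eqref{eq:bessel}, the entries, diagonal and row norms of $L$ are bounded by $\lambda$. Taking $R=K\mathbf 1_{B^c\times B^c}-L$ gives cost at most $2k$ and level at most $2\lambda$. This proves the first claim.

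For the second, take a decomposition of cost at most $2k$ and level at most $\lambda=a(k)+1$. Add to $B$ the points $x$ at which the section of $\Xi$ has measure above $1$. Still $\mu(B)\le2k$. For $x,y\notin B$, the function $K(x,y,\cdot)$ takes each of the values $0,1$ with probability at least $\delta W(x,y)$. One of these values is at distance at least $1/2$ from $L(x,y)$. Thus $\delta W(x,y)\le\int(4R^2+\mathbf 1_\Xi)\,d\omega$, and
\[
\|D_{W_B}\|_\infty\le\Lambda^2:=5\lambda^2/\delta .
\]

It remains to show that $h=N(W_B,6\Lambda)$ is at most $8k$, since then $b(8k)\le7\Lambda$. Singular values converge under restriction to $S_l\uparrow S$, so we may assume $\mu(S)=n$ as in Section~\ref{sec:red}. Let $\varphi=(\varphi_1,\dots,\varphi_h)$ collect the eigenfunctions with $|\theta_i|>6\Lambda$. It vanishes on $B$, and $|\varphi|\le1$ by \eqref{eq:bessel}. For a kernel $F$, put
\[
J(F)=\sum_{i,j}[F]_{ij}\,\varphi(x_i)\varphi(y_j)^T .
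\]
If the row and column norms of $F$ are at most $\Lambda$, then $\E\|J(F)-\E J(F)\|_2^2\le3h\Lambda^2$. Indeed, pairs of terms sharing only $i$ contribute at most
\[
\int|\varphi(x)|^2\,\Big|\int\bar F(x,y)\varphi(y)\,d\mu(y)\Big|^2d\mu(x)\le h\Lambda^2 .
\]
Pairs sharing only $j$ obey the same bound, and identical terms contribute at most $\int F^2|\varphi(x)|^2\,d\tilde\mu\le h\Lambda^2$.

Now $J(K)=J(K\mathbf 1_{B^c\times B^c})$ has mean $\diag(\theta_i)$, and $\|\E J(R)\|_2^2\le h\Lambda^2$. Hence $\E\|\diag(\theta_i)-J(K-R)\|_2^2\le14h\Lambda^2$. By \eqref{eq:iso}, $\E\rank J(K-R)\le4k$. So \eqref{eq:weyl} gives $h\le4k+14h/36$, and $h\le8k$.
\end{proof}

\begin{Example}
Suppose that $0\ne W\le1-\delta$ and $\Delta=\|D_W\|_\infty<\infty$. If $\mu(B)\le k/t$, then $\|W-W_B\|_2^2\le2\Delta k/t$. Hence $t\,s_{k+1}(W_B)\ge t\,s_{2k+1}(W)-\sqrt{2\Delta t}$. For small $k/t$, also $\|D_{W_B}\|_\infty\ge s_1(W_B)\ge s_1(W)/2$. So there is $c_W>0$ such that, for $k\le c_Wt$,
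\[
c_W\big(t\,s_{2k+1}(W)+\sqrt t\big)\le b_t(k)\le t\,s_{k+1}(W)+\sqrt{\Delta t}.
\]
Up to the losses in Theorem~\ref{thm:main}(b), the moduli of the frequencies follow the square-root law of \cite{JJT} until $s_k(W)$ falls to $t^{-1/2}$. They then stay at order $m_t^{1/4}$ until $k$ is proportional to $t$.
\end{Example}

\section{Exact Asymptotics for Power-Law Graphons}\label{sec:power}

In this section, we follow the spectrum beyond indices of order $t$ for a standard class of sparse graphons. Let $S=\R_+$ with Lebesgue measure, and suppose that for some $0<\sigma<1$,
\begin{equation}\label{eq:tail}
W(x,y)\,(xy)^{1/\sigma}\to1\qquad\text{as }\min(x,y)\to\infty .
\end{equation}
Any other positive limit reduces to this one by rescaling features and time. The class then includes the loopless generalized gamma model of \cite{CF} with index $\sigma$ and positive tilting parameter. Put
\[
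\gamma=\frac{\sigma}{2-\sigma},\qquad\kappa_a=\frac{\pi a}{\sin\pi a}.
\]

\begin{Theorem}\label{thm:power}
Let $W$ be integrable and satisfy \eqref{eq:tail}. The following equivalences hold in probability as $t\to\infty$.
\begin{enumerate}
\item[(a)] If $j/t\to\infty$ and $j/t^{1+\gamma}\to0$, then
\[
\lambda_j(G_t)\sim-\lambda_{-j}(G_t)\sim\left(\frac{(\kappa_\sigma t)^{1+\gamma}}{2\kappa_\gamma\,j}\right)^{1/(2\gamma)}.
\]
\item[(b)] $\rank G_t\sim\gamma^{-1}\big(\sigma\Gamma(1-\sigma)\,t\big)^{1+\gamma}$. Moreover, $\rank G_t/|V(G_t)|\to0$ in probability.
\end{enumerate}
\end{Theorem}

\begin{proof}
We first isolate the vertices that matter at a level $\lambda$ with $1\le\lambda=o(\sqrt t)$. Put $X=(t/\lambda^2)^\gamma\to\infty$ and $M=tX$, and use the features $\xi=x/X$. They form a Poisson process of intensity $M$. With $f(\xi)=\xi^{-1/\sigma}$, the edge probabilities are
\[
(1+o(1))\,\frac{\lambda^2}{M}\,f(\xi)f(\xi'),
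\]
uniformly for $\xi,\xi'\ge\varepsilon$, for each fixed $\varepsilon\in(0,1)$. Note that $\lambda^2/M=X^{-2/\sigma}\to0$.

Choose $\ell\ge1/\varepsilon$ so large that
\[
2\int_\varepsilon^\infty f\int_\ell^\infty f\le\varepsilon,\qquad\ell\ge2\Big(\int_\varepsilon^\infty f\Big)^\sigma .
\]
Let $A_\varepsilon$ be the adjacency matrix on all arrived vertices with features in $I=[\varepsilon,\ell]$. Pad matrices with zeros as needed. Then $G_t-A_\varepsilon$ is the sum of a matrix of expected rank at most $2\varepsilon M$ and a $\{0,1\}$-matrix with at most $(\varepsilon+o(1))M\lambda^2$ ones in expectation.

\emph{Part (a).} Let $\lambda\to\infty$, and let $\tilde A$ be $A_\varepsilon$ minus its conditional mean given the features. That mean has expected squared Frobenius norm $O_\varepsilon(\lambda^4)=o(M\lambda^2)$. By \eqref{eq:weyl}, for $0<\delta<1$,
\begin{equation}\label{eq:trunc}
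\E N(G_t-\tilde A,\delta\lambda)\le(4\varepsilon\delta^{-2}+o(1))M .
\end{equation}

We use the following form of the Wigner-type limit theorem \cite[Theorems 3.2 and 3.4]{Zhu}. Consider symmetric $n\times n$ matrices with independent centered entries on and above the diagonal, uniformly bounded by $o(1)$. Suppose that $n$ times their variance profile is bounded and converges in cut distance to a kernel $V$ on $[0,1]^2$. Then their empirical spectral measure converges in probability to a symmetric measure $\nu$ with $\int\eta(s^2+\eta^2)^{-1}d\nu(s)=\int v$ for $\eta>0$, where $v$ is the positive solution of $1/v=\eta+Vv$.

Given the features, the entries of $\tilde A/\lambda$ are bounded by $1/\lambda$, and their off-diagonal variances are $(1+o(1))f(\xi)f(\xi')/M$. So its eigenvalue counting measure, divided by $M$, converges to a symmetric measure $\nu_\varepsilon$ of mass $|I|$. After rescaling $[0,1]$ to $I$, the solution is $v=1/(\eta+zf)$ with $z=\int_Ifv$. Therefore
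\[
\int\frac{s^2}{s^2+\eta^2}\,d\nu_\varepsilon(s)=\int_I\frac{zf}{\eta+zf}=z^2,\qquad z=\int_I\frac{f}{\eta+zf}.
\]
The last integral decreases in $z$ and increases with $I$. Hence $z\le z_*$ and $z\to z_*$ as $\varepsilon\to0$, where $z_*$ solves the equation on $(0,\infty)$. Since $\int_0^\infty(1+\xi^{1/\sigma})^{-1}d\xi=\kappa_\sigma$, that equation is $z_*^2=\kappa_\sigma(z_*/\eta)^\sigma$. Thus $z_*^2=\kappa_\sigma^{1+\gamma}\eta^{-2\gamma}$.

Let $T_\varepsilon(w)=\nu_\varepsilon\{s^2>w\}$. Taking $\eta^2=w$ gives $T_\varepsilon(w)\le2\kappa_\sigma^{1+\gamma}w^{-\gamma}$. By Helly's theorem and dominated convergence, these functions have subsequential limits as $\varepsilon\to0$, and each limit $T$ satisfies
\[
\int_0^\infty\frac{\eta^2\,T(w)}{(w+\eta^2)^2}\,dw=\kappa_\sigma^{1+\gamma}\eta^{-2\gamma}\qquad(\eta>0).
\]
As $\int_0^\infty w^{-\gamma}(1+w)^{-2}dw=\kappa_\gamma$, uniqueness of Stieltjes transforms gives $T(w)=\kappa_\sigma^{1+\gamma}w^{-\gamma}/\kappa_\gamma$.

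By Weyl's inequality, the number of eigenvalues of $G_t$ above $\lambda$ lies between the numbers of eigenvalues of $\tilde A$ above $(1\pm\delta)\lambda$, up to an error $N(G_t-\tilde A,\delta\lambda)$. Use \eqref{eq:trunc}, and let $t\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. Since $\nu_\varepsilon$ is symmetric,
\[
\#\{j:\lambda_j(G_t)>\lambda\}\sim\tfrac12T(1)M=\frac{(\kappa_\sigma t)^{1+\gamma}}{2\kappa_\gamma}\,\lambda^{-2\gamma}
\]
in probability. The same holds for eigenvalues below $-\lambda$. Applying this at $(1\pm\delta)$ times the value claimed in (a) proves that part.

\emph{Part (b).} Take $\lambda=1$, so that $M=t^{1+\gamma}$ and
\begin{equation}\label{eq:rk}
\E|\rank G_t-\rank A_\varepsilon|\le(3\varepsilon+o(1))M .
\end{equation}
Put $\phi=\int_If$ and $\Psi_\varepsilon(a)=\int_I(1-e^{-af})$. The graph $A_\varepsilon$ is an inhomogeneous random graph with a bounded rank-one kernel and $(|I|+o(1))M$ vertices. It converges locally in probability to the unimodular Galton--Watson tree whose degree generating function satisfies $g(1-x)=1-\Psi_\varepsilon(\phi x)/|I|$ \cite[Chapter 3]{vdH}.

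We use the following result of Bordenave, Lelarge and Salez \cite[Theorems 2 and 13]{BLS}, valid for graphs converging locally to such a tree when the degree has finite variance. Put $\bar x=g'(1-x)/g'(1)$. All limit points of the fraction of zero eigenvalues lie between two values of
\[
g'(1)\,x\bar x+g(1-x)+g(1-\bar x)-1
\]
at solutions of $\bar{\bar x}=x$, namely its first local extremum and its maximum on $[0,1]$. Substitute $a=\phi x$ and $b=\phi\bar x$. Up to $o(1)$ in probability, $\rank A_\varepsilon/M$ then lies between two values of
\begin{equation}\label{eq:fix}
\Psi_\varepsilon(a)+\Psi_\varepsilon(b)-ab,\qquad\text{where } b=\Psi_\varepsilon'(a),\quad a=\Psi_\varepsilon'(b).
\end{equation}

As $\varepsilon\to0$, the functions $\Psi_\varepsilon$ and $\Psi_\varepsilon'$ converge from below, locally uniformly on $(0,\infty)$, to $\Psi(a)=\Gamma(1-\sigma)a^\sigma$ and $\Psi'$. We check that the solutions in \eqref{eq:fix} stay in a compact subset of $(0,\infty)^2$. Always $b\le\phi$. If $b\ge1$, the choice of $\ell$ gives $[b^\sigma,2b^\sigma]\subset I$, so
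\[
a=\int_Ife^{-bf}\ge e^{-1}2^{-1/\sigma}b^{\sigma-1},\qquad b\le\Psi'(a)\le C_\sigma b^{(1-\sigma)^2}.
\]
Thus $b$ is bounded above, and by symmetry so is $a$. The equations then bound both away from zero.

The limiting equations $b=\Psi'(a)$ and $a=\Psi'(b)$ are linear in $\log a,\log b$. Their only solution is $a=b=(\sigma\Gamma(1-\sigma))^{1/(2-\sigma)}$. There $\Psi(a)=a^2/\sigma$, so the value in \eqref{eq:fix} tends to $(2/\sigma-1)a^2=a^2/\gamma$. With \eqref{eq:rk}, this proves the formula for the rank.

Finally, $A_\varepsilon$ has $(\Psi_\varepsilon(\phi)+o(1))M$ non-isolated vertices, and $\Psi_\varepsilon(\phi)\to\infty$ as $\varepsilon\to0$. Hence $|V(G_t)|/M\to\infty$ in probability.
\end{proof}

For instance, take $W(x,y)=(1+x)^{-2}(1+y)^{-2}$, so that $\sigma=1/2$. The graph has about $t^2/2$ edges and rank asymptotic to $3(\sqrt\pi\,t/2)^{4/3}$. Its $j$th frequency is of order $t^2j^{-3/2}$ for $t\ll j\ll t^{4/3}$, although the graphon has only one nonzero eigenvalue.

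\section{Conclusion}\label{sec:conc}

We have shown that one deterministic function controls the moduli of all graph frequencies of any integrable generalized graphon process, at every time, with the constant and logarithmic losses stated in Theorem~\ref{thm:main}. In particular, if a sample is likely to have few large frequencies, then the graphon has a low-rank structure outside small sets of hubs and pairs. This structure belongs to the graphon, so it is shared by the larger graphs to which one would transfer a filter. For product power-law tails we have also found the intermediate frequencies and the rank with exact constants. Two questions remain open here: a general law that separates positive from negative frequencies, and the $\log\log$ gap between Theorem~\ref{thm:main}(b) and Example~\ref{ex:log}.

\end{document}
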